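# Efficiency Bounds for the Mean Factor Model and Calibrated Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the quantiles of a large panel can add to the estimation of its mean factors. Each of $N$ series, observed for $T$ periods, has its own unknown distribution. That distribution varies with smoothness $s$ in a $d$-dimensional latent state containing the mean factors. If $T\ll N^{d/(2s)}$, no estimator improves on optimally weighted principal components in the local minimax sense. If $T\gg N^{d/(2s)}$, the factors can be estimated as precisely as if every distribution were known. One estimator attains the exact bound in both cases without knowing $s$, $d$ or the number of factors. With only $\alpha\in(1,2)$ moments, the exponent of the threshold rises by $(2-\alpha)/(2\alpha-2)$. Full efficiency remains possible above that threshold, and uniform root-$N$ estimation is impossible below it.

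## 1 Introduction

Factor models summarize the conditional means of many series by a few latent variables. In large panels these variables are usually estimated by principal component analysis (PCA), following Stock and Watson (2002) and Bai (2003). Weighting the series by their precisions gives a better estimator (Breitung and Tenhofen, 2011; Choi, 2012). Both methods use only the first two moments of the data.

Quantile methods use more. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) estimate factors at a given quantile. Huang (2023), building on Zou and Yuan (2008), proposes to pool several quantiles in order to estimate the *mean* factors, and finds large gains over PCA in simulations. The theory in that paper takes the errors to be i.i.d. and independent of the factors, so that each quantile is the mean plus a constant. This link breaks once volatility or skewness moves with the state of the economy. A common shock can then shift quantiles without shifting means (see Liu, 2026, Proposition 2).

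Other papers relax different parts of the model. Chen and Feng (2025) use all quantile levels and obtain normal limits when the quantiles are linear in common factors and $N\asymp T$. Wang (2022) studies maximum likelihood in a known family. Montanari, Ruan and Yan (2018) adapt to an unknown i.i.d. noise density in matrix denoising. Feng (2023) obtains convergence rates for nonlinear factor models. To our knowledge, no efficiency bound is available for mean factors when the distribution of the data is unknown and depends on the latent state.

Regression theory suggests two conflicting answers. If only the conditional mean is restricted, weighted least squares is efficient (Chamberlain, 1987). If the errors are i.i.d., slopes can be estimated as well as with a known density (Bickel, 1982). We show that both answers occur in the factor model, and that the length of the panel decides between them. Let $I(x)$ be the Fisher information for the state, $W(x)=E[\lambda_i\lambda_i'/\sigma_i^2(x)]$ the weighted least-squares information, and $J$ the matrix that selects the mean factors from the state. The optimal asymptotic variance is as follows.

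| Moments | Threshold for $T$ | Below the threshold | Above the threshold |
|---|---|---|---|
| $\alpha>2$ | $N^{d/(2s)}$ | $W(x)^{-1}$ | $JI(x)^{-1}J'$ |
| $1<\alpha<2$ | $N^{d/(2s)+(2-\alpha)/(2\alpha-2)}$ | infinite | $JI(x)^{-1}J'$ |

The estimator separates precision from centering. A weighted sum of quantile indicators locates the state efficiently, but in an unknown nonlinear coordinate system. PCA is noisier, but is centered on the mean factors. Regressing the second on the first across periods changes the coordinates and averages out the PCA noise.

The paper makes three contributions. First, we construct this calibrated quantile estimator and show that it attains the Fisher information bound. Second, we prove matching lower bounds, which give the thresholds and exact constants in the table. Third, for $\alpha>2$, we give a data-driven version that attains whichever bound applies.

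Section 2 presents the estimators, their limiting distributions and the lower bounds. Section 3 treats the selection of factor numbers and tuning parameters. Section 4 covers infinite variance, and Section 5 concludes. All proofs are in the supplement that follows the references.

## 2 Estimation and asymptotic results

### 2.1 The model and the algorithm

Unit $i$ has an unobserved type $A_i$, drawn i.i.d. from a law $\pi$ on a standard Borel space. Independently, period $t$ has an unobserved state $X_t$, drawn i.i.d. from a density $q$ on $\mathcal X=[-1,1]^d$. Given all types and states, the $Y_{it}$ are independent, with law $P(\cdot\mid A_i,X_t)$ and distribution function $G(\cdot\mid A_i,X_t)$. Their means follow a factor model:
$$
Y_{it}=\lambda_i'F_t+\varepsilon_{it},\qquad E(\varepsilon_{it}\mid A_i,X_t)=0,\qquad \lambda_i=\lambda(A_i),\qquad F_t=JX_t, \tag{1}
$$
where $J=[I_r\ \ 0]$. The last $d-r$ coordinates of $X_t$ affect only the shape of the distribution. We impose no smoothness in the type, no symmetry, and no linearity of quantiles.

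Throughout, $N,T\to\infty$ with $\log T=O(\log N)$. Put
$$
n=\min(N,T),\qquad n_0=\lfloor\sqrt n\rfloor,\qquad \delta=1/\log n .
$$
Set aside two groups of periods, $\mathcal T_0$ and $\mathcal T_1$, each of size $n_0$. Set aside two groups of units, $\mathcal I_0$ of size $n_0$ and $\mathcal I_1$ of size $\lceil\delta N\rceil$. The remaining groups $\mathcal T$ and $\mathcal I$ have sizes $\bar T\sim T$ and $\bar N\sim N$. Let $\Phi$ be the standard normal distribution function. For each $t\in\mathcal T$ we proceed as follows.

*Step 1 (principal components).* Let $\hat\Lambda$, with rows $\hat\lambda_i'$, be $\sqrt{\bar N}$ times the $r$ leading left singular vectors of $(Y_{iu})_{i\in\mathcal I,u\in\mathcal T_1}$. Put $\tilde F_u=\bar N^{-1}\sum_{i\in\mathcal I}\hat\lambda_iY_{iu}$. The associated rotation is $H=\bar N^{-1}\sum_{i\in\mathcal I}\hat\lambda_i\lambda_i'$.

*Step 2 (neighbors).* For $u\notin\mathcal T_0$ and $l\in\mathcal T_0$ compute
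$$
\hat\Psi_{ul}=\frac1{n_0}\sum_{i\in\mathcal I_0}\{1-\Phi(\max(Y_{iu},Y_{il}))\},\qquad
\hat D(t,u)^2=\frac1{n_0}\sum_{l\in\mathcal T_0}(\hat\Psi_{tl}-\hat\Psi_{ul})^2 .
$$
Call $u\ne t$ a neighbor if $\hat D(t,u)\le\delta$. Let $\mathcal N_t$ be the set of neighbors in $\mathcal T_1$.

*Step 3 (weighted estimator).* Let $\hat\sigma_i^2$ be the sample variance of $Y_{iu}$ over $u\in\mathcal N_t$, and put
$$
S^W_u=\bar N^{-1}\sum_{i\in\mathcal I}\hat\lambda_iY_{iu}/(\hat\sigma_i^2+\delta).
$$
Regress $\tilde F_u$ on $S_u^W$ over $u\in\mathcal T$, without an intercept. The fitted value at $u=t$ is $\hat F^W_t$.

*Step 4 (quantile scores).* Let $K$ be a power of 2. Cut the real line at $\Phi^{-1}(k/K)$, $0<k<K$, into right-closed intervals $\mathcal B_1,\dots,\mathcal B_K$. Let $\hat p_{ik}$ be the frequency of $Y_{iu}\in\mathcal B_k$ over $u\in\mathcal N_t$, and put $\hat v_{ik}=(\hat p_{ik}+K^{-2})^{-1/2}$. Form the $\bar NK\times|\mathcal N_t|$ matrix with entries
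$$
\hat v_{ik}\big(\mathbf 1\{Y_{iu}\in\mathcal B_k\}-\hat p_{ik}\big). \tag{2}
$$
Let $\hat U$, with rows $\hat U_{ik}'$, be $\sqrt{\bar N}$ times its $d$ leading left singular vectors. Define
$$
\hat g_i(y)=\sum_{k=1}^K\hat v_{ik}\hat U_{ik}\mathbf 1\{y\in\mathcal B_k\},\qquad S_u=\frac1{\bar N}\sum_{i\in\mathcal I}\hat g_i(Y_{iu}).
$$

*Step 5 (calibration).* Over the neighbors $u\in\mathcal T$, regress $\tilde F_u$ on a polynomial of degree $m$ in $S_u-S_t$, with weights $(1-\|S_u-S_t\|/h)_+$. The intercept is $\hat F^C_t$. Denote the $r\times d$ matrix of linear coefficients by $\hat\Omega_t$.

If $t\notin\mathcal T$, or if a step is undefined, we return $\tilde F_t$.

**Remark 1.** Like the derivative of a composite check loss, $\hat g_i$ is a step function. Its jumps may have either sign, and they vary with the unit and the period. The algorithm needs only singular value decompositions and least squares.

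**Remark 2.** Step 2 adapts the distance of Zhang, Levina and Zhu (2017). Matching on one group of series and applying local PCA to another follows Feng (2023). The weights in Step 3 are in the spirit of Robinson (1987). Here local PCA is used to learn a score function, and Step 5 removes the bias of the resulting statistic.

### 2.2 Asymptotic results

Let $m_0=\lceil s\rceil-1$. Write $\|f\|_s$ for the largest of the sup norms of the partial derivatives of $f$ of order at most $m_0$ and the $(s-m_0)$-Hölder constants of those of order $m_0$.

**Assumption 1.** The mean of $P(\cdot\mid a,x)$ is $\lambda(a)'Jx$, where $\lambda$ is bounded and $\Sigma_\lambda=E\lambda_i\lambda_i'$ is nonsingular. The density $q$ is positive and Lipschitz on $\mathcal X$.

**Assumption 2.** For some $s>1$, $\alpha>1$ and $L<\infty$, and for all $y,a,x$,
$$
\|G(y\mid a,\cdot)\|_s\le L,\qquad \int|z|^\alpha P(dz\mid a,x)\le L .
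$$
If $\alpha>2$, the variance $\sigma^2(a,x)$ of $P(\cdot\mid a,x)$ is at least $1/L$.

**Assumption 3.** $P(\cdot\mid a,x)$ has a density $p(y\mid a,x)$, continuous in $x$, with respect to a $\sigma$-finite measure $\nu$. The map $x\mapsto\sqrt{p(\cdot\mid\cdot,x)}\in L^2(\nu\otimes\pi)$ is one-to-one and continuously differentiable on $\mathcal X$, with derivative $\frac12\dot\ell_x\sqrt p$. The matrix $I(x)=E_x\dot\ell_x\dot\ell_x'$ is nonsingular for every $x$.

Here $E_x$ integrates over $(A,Y)$ at state $x$. Assumption 3 says that estimating the state would be a regular parametric problem if the types and distributions were known. Discrete data are allowed. Define
$$
V_I(x)=JI(x)^{-1}J',\qquad W(x)=E\frac{\lambda(A)\lambda(A)'}{\sigma^2(A,x)},\qquad V_W(x)=W(x)^{-1},
$$
$$
R_I=\int\operatorname{tr}\{\Sigma_\lambda V_I(x)\}q(x)\,dx,\qquad R_W=\int\operatorname{tr}\{\Sigma_\lambda V_W(x)\}q(x)\,dx .
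$$

Fix a model satisfying Assumptions 1–3. Its neighborhood $\mathcal U_N$ consists of all models $(P_N,q_N)$ with the same $\pi$ and $\lambda$ that satisfy Assumptions 1 and 2 with $2L$ in place of $L$, and for which $\sup|G_N-G|\le\delta$ and $\sup|q_N-q|\le\delta$. The fixed model itself belongs to $\mathcal U_N$.

**Theorem 1.** Let Assumptions 1–3 hold with $\alpha>2$, and let the data come from any sequence of models in $\mathcal U_N$. Condition on $X_t=x$, where $t\in\mathcal T$ and $x$ is an interior point. Then $H'H\to_p\Sigma_\lambda$, and the following hold.

(a) $\sqrt N(H^{-1}\hat F_t^W-F_t)\to_d N(0,V_W(x))$.

(b) Fix $m\ge m_0$. Suppose that $K\to\infty$, that $h\ge N^{-1/2+c}$ for some $c>0$, and that
$$
K^j\big\{\delta+\sqrt N h^s+(Th^d)^{-1}\big\}\to0\quad\text{for every }j. \tag{3}
$$
Then $\sqrt N(H^{-1}\hat F_t^C-F_t)\to_d N(0,V_I(x))$, and $\hat\Omega_t\hat\Omega_t'-HV_I(x)H'\to_p0$.

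The conditions in (b) can be met exactly when $T/N^{d/(2s)}\to\infty$. In that case put $\omega_N=\min\{T/N^{d/(2s)},\log n\}$ and take
$$
h\asymp N^{-1/(2s)}\omega_N^{-1/(2d)},\qquad K\asymp\log\omega_N . \tag{4}
$$
Standard errors come from $\hat\Omega_t\hat\Omega_t'/N$. The usual condition $\sqrt N/T\to0$ is not needed.

For the lower bounds, an estimator is any $(\hat F_t)_{t\le T}$ together with a rotation $H$ that may depend on the data and the true loadings. Let $\varrho_B(z)=\min(B,z'\Sigma_\lambda z)$ and define the maximal risk
$$
\mathcal R_B(\hat F)=\sup_{\mathcal U_N}\ \frac1T\sum_{t=1}^TE\,\varrho_B\big(\sqrt N(H^{-1}\hat F_t-F_t)\big). \tag{5}
$$
The loss is $B$ if $H$ is not an invertible $r\times r$ matrix. Apart from the customary truncation, (5) is $N$ times the mean squared error that factor estimation contributes to the common component.

**Theorem 2.** Under Assumptions 1–3, the following hold for every estimator, even one that is told the types and the fixed model.

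(a) $\lim_{B\to\infty}\liminf_{N,T}\mathcal R_B\ge R_I$.

(b) If $\alpha>2$ and $T/N^{d/(2s)}\to0$, then $\lim_{B\to\infty}\liminf_{N,T}\mathcal R_B\ge R_W$.

**Remark 3.** The function $\psi=W^{-1}\lambda\varepsilon/\sigma^2$ has variance $V_W$ and satisfies $E_x\psi\dot\ell_x'=J$. Hence $V_I\le V_W$, with equality only if $\psi$ is linear in the score. The gap can be arbitrarily large even with normal errors. If $r=d=1$ and $\varepsilon_{it}\sim N(0,e^{2bF_t})$, then $W(x)=\Sigma_\lambda e^{-2bx}$ while $I(x)=W(x)+2b^2$.

**Remark 4.** Suppose the fixed model has $d=r$ and i.i.d. errors with variance $\sigma^2$ and location information $I_f$. Then $V_I=\Sigma_\lambda^{-1}/I_f$. By the Cauchy–Schwarz inequality, this is at most the variance in Huang (2023, Theorem 1) for every choice of quantiles. On the other hand, $R_W=r\sigma^2$ is the risk of PCA. So when $T\ll N^{r/(2s)}$, any gain over PCA disappears under some nearby model. The proof uses models whose conditional laws are within $O(N^{-1/2})$ of the i.i.d. ones in total variation.

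**Remark 5.** The threshold has a simple meaning. An $s$-smooth distribution can change by $N^{-1/2}$ over a distance $N^{-1/(2s)}$. Quantiles help when many other periods have states within that distance of the current one. For $N\asymp T$ the condition is $s>d/2$.

## 3 Selection of factor numbers and tuning parameters

Let $\hat r$ be the number of singular values of the matrix in Step 1 that exceed $\delta\sqrt{\bar Nn_0}$. We use it in place of $r$.

Compute $\hat F^W$. Compute also $\hat F^C$ for all trial values $d,m,K\le\log n$ and all $h\in[1/n,1]$ that are powers of $1/2$. For each of these estimators and each positive integer $M\le\log n$, form a *candidate* by replacing the estimate with $\tilde F_t$ whenever the two differ by more than $M/\sqrt N$. There are $O(\log^5n)$ candidates.

The units in $\mathcal I_1$ have not yet been used. Apply Step 1 to them to get $\check F_u$. Let $\check F^*_u$ be the fitted values from regressing $\tilde F_u$ on $\check F_u$ over $\mathcal T$, without an intercept. The final estimator $\hat F^*$ is the candidate that minimizes
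$$
CV(\hat F)=\sum_{t\in\mathcal T}\|\hat F_t-\check F_t^*\|^2 .
$$

**Theorem 3.** Let Assumptions 1–3 hold with $\alpha>2$. Then $\Pr(\hat r=r)\to1$, and for every $B$,
$$
\limsup_{N,T}\mathcal R_B(\hat F^*)\le
\begin{cases}
R_W&\text{in all cases},\\
R_I&\text{if }T/N^{d/(2s)}\to\infty .
\end{cases}
$$

Theorems 2 and 3 show that the local asymptotic minimax risk is exactly $R_W$ below the threshold and exactly $R_I$ above it. The same estimator attains both values, using nothing but the panel.

## 4 Errors with infinite variance

Heavy tails are a main reason for using quantile methods. Steps 2 and 4 need no moments, so only the response in Step 5 has to change. Let $1<\alpha<2$, put $\gamma=(2-\alpha)/(2\alpha-2)$, and let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$.

Take $\mathcal I_1$ of size $N_1=\lceil N/K\rceil$. Compute $\hat\lambda_i$ and $H$ as in Step 1, but from $([Y_{iu}]_{\log n})_{i\in\mathcal I_1,u\in\mathcal T_1}$. In Step 5 use
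$$
\tilde F_u=\frac1{N_1}\sum_{i\in\mathcal I_1}\hat\lambda_i[Y_{iu}]_\tau,\qquad \tau=KN^{1/(2\alpha-2)} . \tag{6}
$$

**Theorem 4.** Let Assumptions 1–3 hold with $1<\alpha<2$.

(a) Suppose $T/N^{d/(2s)+\gamma}\to\infty$. Fix $m\ge m_0$, and use (4) with $\omega_N=\min\{T/N^{d/(2s)+\gamma},\log n\}$. Then the conclusions of Theorem 1(b) hold for the estimator based on (6), and $\limsup\mathcal R_B\le R_I$ for every $B$.

(b) Suppose $T/N^{d/(2s)+\gamma}\to0$. There is a $c>0$ such that every estimator has $\liminf\mathcal R_B\ge cB$ for every $B$. In particular, no estimator is root-$N$ consistent uniformly over $\mathcal U_N$.

**Remark 6.** With $\alpha$ moments, the minimax rate for a mean from $N$ observations is $N^{-(1-1/\alpha)}$ (Devroye, Lerasle, Lugosi and Oliveira, 2016). In a long panel the quantiles restore the rate $N^{-1/2}$, with the optimal constant. Part (b) combines the rare-outlier construction behind that minimax rate with a deformation of the state space.

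## 5 Conclusions

Pooling quantiles can deliver fully efficient mean factors even when the error distributions are unknown, differ across units and move with the latent state. The panel must be long enough to learn how quantiles relate to means, and we have found the required order of length.

The results do not give the optimal constant when $T$ is of exactly the threshold order, and the thresholds are stated only for $\alpha\ne2$. They assume independent states and conditionally independent errors. The tuning in Theorem 4 uses $r$, $d$, $s$ and $\alpha$. The sample splits were chosen for the proofs, and we have not studied finite-sample performance.

---

# Supplementary Material

The constants $c,C>0$ may change from line to line. Matrix norms are operator norms, and "wpa1" means with probability approaching one. In the upper bounds, the data come from an arbitrary sequence $(P_N,q_N)\in\mathcal U_N$. Interpolation between the sup norm and $\|\cdot\|_s$ gives
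$$
\sup\|\nabla_xG_N-\nabla_xG\|\le C\delta^c. \tag{S.1}
$$

Under differentiability in quadratic mean, $\nabla_xE_xf=E_xf\dot\ell_x$ whenever $\sup_xE_xf^2<\infty$. Applying this standard rule to $f(y)$ times bounded functions of $a$ gives
$$
\nabla_x\int f(y)P(dy\mid a,x)=E_x[f(Y)\dot\ell_x\mid A=a]\quad\text{for almost every }a, \tag{S.2}
$$
when $f$ is the indicator of an interval, or when $f(y)=y$ and $\alpha>2$.

Let $\mathcal G$ be generated by all types, all states, and all $Y_{iu}$ with $i\in\mathcal I_0$ or $u\notin\mathcal T$. The neighbor sets, $\hat\lambda_i$, $H$, $\hat\sigma_i^2$ and $\hat g_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the remaining observations are independent with their original conditional laws.

## S.1 Lemmas

**Lemma 1.** (i) Let $Z$ be an $N_1\times n_1$ matrix of independent centered entries with $E|Z_{iu}|^\beta\le1$ for some $\beta>2$. Then $E\|Z\|^2\le N_1n_1(n_1^{2/\beta-1}+N_1^{-1/2})$.

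(ii) Let $U$ and $V$ have $k$ columns, and let $\Pi$ project on the $k$ leading left singular vectors of $UV'+Z$. Then $\|U-\Pi U\|\le2\|Z\|/\sigma_{\min}(V)$.

(iii) Let $\alpha>2$. Then $\hat r=r$ wpa1, $\|H\|\le C$, $H'H\to_p\Sigma_\lambda$, and
$$
\bar N^{-1}\sum_{i\in\mathcal I}\|H'\hat\lambda_i-\lambda_i\|^2=O_p(n^{-c}).
$$
Given $\mathcal G$, the vectors $\xi_u=\tilde F_u-HF_u$, $u\in\mathcal T$, are independent and centered, with $E(\|\sqrt N\xi_u\|^\alpha\mid\mathcal G)\le C$.

*Proof.* (i) Let $Z_u$ be the columns of $Z$. The largest diagonal entry of $Z'Z$ has mean at most $(\sum_uE\|Z_u\|^\beta)^{2/\beta}\le n_1^{2/\beta}N_1$. The off-diagonal part has expected squared Frobenius norm at most $n_1^2N_1$.

(ii) We have $\|(I-\Pi)UV'\|\le\sigma_{k+1}(UV'+Z)+\|Z\|\le2\|Z\|$.

(iii) In Step 1 the signal has $r$ singular values of order $\sqrt{\bar Nn_0}$ wpa1. By (i), the noise has norm $\sqrt{\bar Nn_0}\,O_p(n^{-c})$. This gives the claim on $\hat r$. Since $\hat\Lambda H=\Pi\Lambda$ and $H'H=\Lambda'\Pi\Lambda/\bar N$, the claims on $H$ follow from (ii). Finally, $\xi_u=\bar N^{-1}\sum_i\hat\lambda_i\varepsilon_{iu}$ and $\sum_i\|\hat\lambda_i\|^2=r\bar N$. The Marcinkiewicz–Zygmund and Minkowski inequalities give the moment bound. ∎

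**Lemma 2.** Condition on $X_t=x$, an interior point. There are $0<c_1<c_2$ such that wpa1, for all $u\in\mathcal T_1$,
$$
\|X_u-x\|\le c_1\delta\ \Longrightarrow\ u\text{ is a neighbor}\ \Longrightarrow\ \|X_u-x\|\le c_2\delta .
$$
The same holds for all $u\in\mathcal T\setminus\{t\}$ if $\log T=O(\log n)$.

Let $n_t=|\mathcal N_t|$, and let $V$ have rows $(X_u-\bar X)'$, $u\in\mathcal N_t$, where $\bar X$ is the average of these states. Then $n_t\ge n^{1/3}$ and $\sigma_{\min}(V)\ge c\delta\sqrt{n_t}$ wpa1.

*Proof.* View $G_z=G(\cdot\mid\cdot,z)$ as an element of $L^2(\Phi\otimes\pi)$. Let $\Theta(z)\in L^2(q)$ be the function $w\mapsto\langle G_z,G_w\rangle$, and put $D(x,z)=\|\Theta(x)-\Theta(z)\|$. The map $\Theta$ is continuously differentiable.

An element of the closed span of the $G_w$ that is orthogonal to all of them is zero. So $\Theta(x)=\Theta(z)$ implies $G_x=G_z$, and hence $x=z$. Likewise, if the derivative of $\Theta$ at $z$ vanishes in a direction $e$, so does that of $G_z$. By (S.2) this gives $e'\dot\ell_z=0$, and hence $e=0$.

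A one-to-one $C^1$ map with injective derivative on a compact convex set is bi-Lipschitz, so $D(x,z)\asymp\|x-z\|$. By (S.1), the analogous distance $D_N$ under $(P_N,q_N)$ differs from $D$ by $o(1)\|x-z\|$, uniformly.

Next, $1-\Phi(\max(y,\tilde y))=\int\mathbf 1\{y\le b\}\mathbf 1\{\tilde y\le b\}\,d\Phi(b)$. Given the states, $\hat\Psi_{ul}$ is therefore an average of $n_0$ i.i.d. bounded variables with mean $\langle G_{N,X_u},G_{N,X_l}\rangle$. Apply Hoeffding's inequality over $\mathcal I_0$ and then over $\mathcal T_0$. This gives
$$
|\hat D(t,u)^2-D_N(x,X_u)^2|\le Cn^{-1/8}=o(\delta^2)
$$
outside an event of probability $C\exp(-n^c)$. A union bound proves the implications.

Each of the two balls contains of order $n_0\delta^d$ states from $\mathcal T_1$ wpa1. The centered sum of squares of those in the smaller ball is at least $cn_0\delta^{d+2}I_d$ wpa1. Adding points cannot decrease it. ∎

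**Lemma 3.** Let $\alpha>2$ and $Z_u=\Xi F_u+e_u$ for $u\in\mathcal T$. Suppose $\Xi$ is $\mathcal G$-measurable, with $\Xi$ and $\Xi^{-1}$ both $O_p(1)$. Suppose that, given $\mathcal G$, the $e_u$ are independent and centered, with second moments at most $C/(\delta^2N)$. Then the coefficient in the regression of $\tilde F_u$ on $Z_u$ is $H\Xi^{-1}+o_p(N^{-1/2})$.

*Proof.* Put $\zeta_u=\tilde F_u-H\Xi^{-1}Z_u=\xi_u-H\Xi^{-1}e_u$. Then
$$
\frac1{\bar T}\sum_u\zeta_uZ_u'=\frac1{\bar T}\sum_u\zeta_uF_u'\Xi'+\frac1{\bar T}\sum_u\zeta_ue_u'
=O_p\Big(\frac1{\delta\sqrt{NT}}+\frac1{\delta^2N}\Big)=o_p(N^{-1/2}).
$$
The inverse of $\bar T^{-1}\sum_uZ_uZ_u'$ is $O_p(1)$, because $EF_uF_u'$ is nonsingular. ∎

The last lemma is the Bayes form of the Hájek–Le Cam bound. For $\epsilon\in(0,1/2)$, let $w_\epsilon$ be $N(0,\epsilon^{-1}I)$ conditioned on a ball of probability $1-\epsilon$.

**Lemma 4.** Let $\{Q_\theta\}$ be differentiable in quadratic mean at $0$, with information $\mathcal J$, and let $D$ be a fixed matrix. Let $r_N$ be the Bayes risk for $D\theta$, under loss $\varrho_B$ and prior $w_\epsilon$, from $N$ draws of $Q_{\theta/\sqrt N}$. Then, with $Z$ standard normal,
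$$
\liminf r_N\ge E\varrho_B\big(D(\mathcal J+\epsilon I)^{-1/2}Z\big)-B\epsilon .
$$

*Proof.* Let $L_N(\theta)$ be the likelihood ratio against $\theta=0$. For any $k$,
$$
r_N\ge E_0\inf_z\int\varrho_B(z-D\theta)\min(L_N(\theta),k)\,w_\epsilon(d\theta).
$$
By van der Vaart (1998, Theorem 7.2), $\log L_N(\theta)=\theta'\Delta_N-\theta'\mathcal J\theta/2+o_p(1)$ with $\Delta_N\to_dN(0,\mathcal J)$. Use bounded convergence and then let $k\to\infty$. This bounds $\liminf r_N$ below by the Bayes risk in the Gaussian shift experiment. Replacing $w_\epsilon$ by the unconditioned normal prior raises that risk by at most $B\epsilon$. The posterior is then normal with covariance $(\mathcal J+\epsilon I)^{-1}$, and Anderson's lemma gives the stated value. ∎

## S.2 Proof of Theorem 1

**Part (a).** Use Lemma 2 and the bound on the $\alpha$th moments. The first two moments of $P_N(\cdot\mid A_i,X_u)$ then converge to those of $P(\cdot\mid A_i,x)$, uniformly in $i$ and $u\in\mathcal N_t$.

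Write $\sigma_i^2=\sigma^2(A_i,x)$, and condition on the types, the states and the data in $\mathcal I_0$. The von Bahr–Esseen inequality with exponent $\min(\alpha/2,2)$ gives $\Pr(|\hat\sigma_i^2-\sigma_i^2|>\epsilon)\le C_\epsilon n^{-c}$. The weights are bounded by $1/\delta$, so Lemma 1(iii) yields
$$
\frac1{\bar N}\sum_{i\in\mathcal I}\Big\|\frac{H'\hat\lambda_i}{\hat\sigma_i^2+\delta}-\frac{\lambda_i}{\sigma_i^2}\Big\|^2\to_p0 .
$$

Write $S_u^W=\Xi F_u+e_u$, where $\Xi=\bar N^{-1}\sum_i\hat\lambda_i\lambda_i'/(\hat\sigma_i^2+\delta)$. The last display gives $H'\Xi\to_pW(x)$. With Lyapunov's theorem it also gives
$$
\sqrt NH'e_t=\bar N^{-1/2}\sum_i\lambda_i\varepsilon_{it}/\sigma_i^2+o_p(1)\to_dN(0,W(x)).
$$
By Lemma 3, $H^{-1}\hat F_t^W-F_t=(H'\Xi)^{-1}H'e_t+o_p(N^{-1/2})$. This proves (a).

**Part (b).** Call a random sequence *negligible* if its product with $K^j$ is $o_p(1)$ for every $j$. Condition (3) implies $\log N\asymp\log T\asymp\log n$ and $h\le n^{-c}$.

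*Step 1: the population score.* Under the fixed model put $p_k(a)=P(\mathcal B_k\mid a,x)$, and let $\dot p_k(a)$ be its gradient in $x$. Define
$$
g_K(a,y)=\sum_k\frac{\dot p_k(a)}{p_k(a)+K^{-2}}\mathbf 1\{y\in\mathcal B_k\}.
$$
By (S.2), $g_K$ is the conditional mean of $\dot\ell_x$ given $A$ and the interval containing $Y$, multiplied by $p_k/(p_k+K^{-2})$. The partitions are nested and generate the Borel sets, so this conditional mean converges to $\dot\ell_x$ in $L^2$. The multiplier lies in $[0,1]$ and has mean at least $1-1/K$. Hence
$$
E_x\|g_K-\dot\ell_x\|^2\to0. \tag{S.3}
$$

*Step 2: the estimated score.* Put $v_{ik}=(p_k(A_i)+K^{-2})^{-1/2}$, and let $U$ have rows $v_{ik}\dot p_k(A_i)'$. By Lemma 2 and Hoeffding's inequality, $\max_{i,k}|\hat p_{ik}-p_k(A_i)|=O_p(\delta)$. Thus $\max_{i,k}|\hat v_{ik}-v_{ik}|$ is negligible.

For $u\in\mathcal N_t$, (S.1) and a Taylor expansion give
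$$
P_N(\mathcal B_k\mid A_i,X_u)=P_N(\mathcal B_k\mid A_i,x)+\dot p_k(A_i)'(X_u-x)+O(\delta^{1+c}).
$$
Centering over $u$ removes the first term and does not increase the norm of any remainder matrix. Apply Lemma 1(i) to the sampling noise, one value of $k$ at a time. The matrix (2) then equals $UV'+Z$, where $\|Z\|/(\delta\sqrt{\bar Nn_t})$ is negligible.

Put $Q=\hat U'U/\bar N$. By Lemmas 1(ii) and 2, $\|U-\hat UQ\|/\sqrt{\bar N}$ is negligible. Consequently
$$
\frac1{\bar N}\sum_{i\in\mathcal I}\sup_y\|Q'\hat g_i(y)-g_K(A_i,y)\|^2\ \text{ is negligible}, \tag{S.4}
$$
and, by (S.3),
$$
Q'Q=U'U/\bar N+o_p(1)=E_xg_K\dot\ell_x'+o_p(1)\to_pI(x).
$$

*Step 3: the statistic $S_u$.* Write $S_u=\mu(X_u)+e_u$, where
$$
\mu(z)=\frac1{\bar N}\sum_{i,k}\hat v_{ik}\hat U_{ik}P_N(\mathcal B_k\mid A_i,z).
$$
Since $\hat v_{ik}\le K$ and $\sum_{i,k}\|\hat U_{ik}\|^2=d\bar N$, we have $\|\mu\|_s\le CK^{3/2}$. The Jacobian $\dot\mu$ of $\mu$ at $x$ differs from $Q$ by a negligible amount. So $Q'\dot\mu$ and $\dot\mu'\dot\mu$ both converge in probability to $I(x)$, and wpa1
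$$
c\|z-x\|\le\|\mu(z)-\mu(x)\|\le C\|z-x\|\qquad\text{for }\|z-x\|\le c_2\delta. \tag{S.5}
$$

Given $\mathcal G$, the $e_u$, $u\in\mathcal T$, are independent and centered. By Hoeffding's inequality they are sub-Gaussian with variance proxy $CK^2/N$. Thus wpa1
$$
\max_u\|e_u\|\le\bar e:=KN^{-1/2}\log N,
$$
and $\bar e/h$ is negligible.

By (S.4), $\sqrt{\bar N}Q'e_t$ differs by $o_p(1)$ from
$$
\bar N^{-1/2}\sum_{i\in\mathcal I}\big\{g_K(A_i,Y_{it})-E[g_K(A_i,Y_{it})\mid A_i]\big\}.
$$
The summands are i.i.d. and bounded by $CK^2$. Their covariance under $P_N$ differs from that under $P$ by $O(K^C\delta)$. The latter tends to $I(x)$, by (S.3) and $E_x(\dot\ell_x\mid A)=0$. Lindeberg's theorem gives
$$
\sqrt N\dot\mu^{-1}e_t=(Q'\dot\mu)^{-1}\sqrt NQ'e_t\to_dN(0,I(x)^{-1}). \tag{S.6}
$$

*Step 4: a polynomial approximation.* Take the degree-$m_0$ Taylor polynomial of $\mu(x+\cdot)-\mu(x)$. Let $\mathsf P$ be its formal inverse, truncated at degree $m_0$. Then $\mathsf P(0)=0$, and the linear part of $\mathsf P$ is $\dot\mu^{-1}$. The coefficients of $\mathsf P$ are polynomials in the Taylor coefficients and the entries of $\dot\mu^{-1}$, so they are $O(K^C)$ wpa1. Therefore
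$$
\mathsf P(\mu(z)-\mu(x))=z-x+O(K^C\|z-x\|^s).
$$

Put $f(S)=HJ\{x+\mathsf P(S-\mu(x))\}$. For a large constant $C_0$, let
$$
\mathcal V=\{u\in\mathcal T\setminus\{t\}:\|X_u-x\|\le C_0h\}.
$$
Uniformly over $u\in\mathcal V$,
$$
\tilde F_u=f(S_u)+\zeta_u+O_p\big(K^C(h^s+h\bar e)\big),\qquad \zeta_u=\xi_u-HJ\dot\mu^{-1}e_u . \tag{S.7}
$$
The remainder is $o_p(N^{-1/2})$ by (3).

*Step 5: the regression.* By Lemma 2 and (S.5), wpa1 every member of $\mathcal V$ is a neighbor and every other neighbor has weight zero. Also $|\mathcal V|=O_p(Th^d)$.

Let $\varphi$ be the vector of monomials of degree at most $m$, and put $\omega(z)=(1-\|z\|)_+$ and $z_u=(S_u-S_t)/h$. Then $\hat F_t^C=\sum_{u\in\mathcal V}w_u\tilde F_u$, where
$$
w_u=\frac{\varphi(0)'\Gamma^{-1}\varphi(z_u)\,\omega(z_u)}{\bar Th^d},\qquad
\Gamma=\frac1{\bar Th^d}\sum_{u\in\mathcal V}\omega(z_u)\varphi(z_u)\varphi(z_u)' .
$$
Define the $\mathcal G$-measurable versions $w_u^0$ and $\Gamma^0$ by replacing $z_u$ with $z_u^0=(\mu(X_u)-\mu(x))/h$.

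Uniformly on $\mathcal V$ we have $z_u^0=\dot\mu(X_u-x)/h+o_p(1)$. The states $X_u$, $u\in\mathcal T\setminus\{t\}$, are i.i.d. and independent of $\dot\mu$. Since $Th^d\to\infty$, a mean and variance calculation gives
$$
\Gamma^0\to_p q(x)\{\det I(x)\}^{-1/2}\int\omega\varphi\varphi',
$$
which is positive definite. Moreover $\|z_u-z_u^0\|\le2\bar e/h$, and $\omega\varphi$ and $\omega\varphi\varphi'$ are Lipschitz. Hence
$$
\max_u|w_u^0|=O_p\Big(\frac1{Th^d}\Big),\qquad \max_u|w_u-w_u^0|=O_p\Big(\frac{\bar e/h}{Th^d}\Big).
$$

Given $\mathcal G$, the $\zeta_u$ are independent and centered, with second moments $O_p(K^2/N)$. It follows that
$$
\sum_uw_u\zeta_u=\sum_uw_u^0\zeta_u+\sum_u(w_u-w_u^0)\zeta_u
=O_p\Big(\frac{K}{\sqrt{NTh^d}}+\frac{K\bar e}{h\sqrt N}\Big)=o_p(N^{-1/2}).
$$
The regression reproduces the polynomial $f$ exactly, and $\sum_u|w_u|=O_p(1)$. So (S.7) gives
$$
\hat F_t^C=f(S_t)+o_p(N^{-1/2})=HF_t+HJ\dot\mu^{-1}e_t+o_p(N^{-1/2}).
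$$
The limiting distribution follows from (S.6).

The weights of the linear coefficients satisfy the same bounds multiplied by $1/h$. Thus $\hat\Omega_t=\nabla f(S_t)+o_p(1)=HJ\dot\mu^{-1}+o_p(1)$. Since $\dot\mu'\dot\mu\to_pI(x)$, the last claim follows. ∎

## S.3 Proof of Theorem 2

It suffices to bound the risk at an arbitrary period $t$ of an arbitrary function $\bar F_t$ of the panel and the types, since $H^{-1}\hat F_t$ is such a function.

**Part (a).** Use the fixed model. Draw $\theta\sim w_\epsilon$ in $\mathbb R^d$ independently, and reveal $z=X_t-\theta/\sqrt N$. The pair $(z,\theta)$ has law $q(z+\theta/\sqrt N)\,dz\,w_\epsilon(d\theta)$. For interior $z$, the first factor converges to $q(z)$ uniformly in $\theta$.

Given the types, the other periods carry no information about $\theta$. The remaining problem is to estimate $J\theta$ from $N$ draws of $(A,Y)$ at state $z+\theta/\sqrt N$. Apply Lemma 4 and Fatou's lemma. Then let $\epsilon\to0$ and $B\to\infty$.

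**Part (b).** *Step 1: a perturbation that preserves means.* Fix $\epsilon$ and $x\in\mathcal X$, and put
$$
b(a,y)=\frac{\lambda(a)\{y-\lambda(a)'Jx\}}{\sigma^2(a,x)}-J\dot\ell_x(a,y).
$$
By (S.2), $E_x(b\mid A)=0$ and $E_x(bY\mid A)=\lambda(A)-\lambda(A)=0$. Define
$$
\mathcal S_k=\Big\{(a,y):\ \|b\|\le k,\ |y|\le k,\ \inf_{\|z-x\|\le1/k}p(y\mid a,z)\ge\tfrac12p(y\mid a,x)\Big\}.
$$
By continuity of $p$, these sets increase to a set of probability one at state $x$.

Conditionally on $A=a$, regress $b\mathbf 1_{\mathcal S_k}$ on $(1,Y)\mathbf 1_{\mathcal S_k}$, and let $b_k$ be the residual. Set $b_k(a,\cdot)=0$ if the design matrix is singular or the coefficient has norm above one. For almost every $a$, the design matrix has a nonsingular limit and the coefficient tends to zero. Thus $b_k\to b$ in $L^2$ by dominated convergence.

Each $b_k$ is bounded. The function $\beta=b_k\,p(\cdot\mid\cdot,x)$ satisfies
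$$
\int\beta\,d\nu=\int y\beta\,d\nu=0\ \text{ for all }a,\qquad \|\beta\|\le Cp(\cdot\mid\cdot,z)\ \text{ for all }z\text{ near }x. \tag{S.8}
$$

For interior $z$ near $x$, consider the family
$$
p(y\mid a,z+J'\theta)+\theta'\beta(a,y),\qquad\theta\in\mathbb R^r\text{ small}. \tag{S.9}
$$
It is differentiable in quadratic mean at $0$, with score $J\dot\ell_z+\beta/p(\cdot\mid\cdot,z)$. To see this, write
$$
\sqrt{p+\theta'\beta}-\sqrt p=\frac{\theta'\beta}{\sqrt{p+\theta'\beta}+\sqrt p}.
$$
The vector multiplying $\theta$ converges pointwise and is dominated by $C\sqrt{p(\cdot\mid\cdot,x)}$.

The same domination shows that the second moment $\mathcal J(z)$ of this score is continuous in $z$. The matrix $W(z)$ is continuous because $\alpha>2$. Also $\mathcal J(x)\to W(x)$ as $k\to\infty$. For large $k$, therefore,
$$
\mathcal J(z)\le W(z)+\epsilon I\quad\text{for all }z\text{ near }x. \tag{S.10}
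$$
By compactness, we can split $\mathcal X$ into finitely many equal cubes, each with a function $\beta$ for which (S.8) and (S.10) hold throughout the cube. This partition does not depend on $N$.

*Step 2: the prior.* Refine the partition into cubes $\mathcal C_j$ of side $h$, where $N^{-1/(2s)}\ll h\ll T^{-1/d}$. Each $\mathcal C_j$ inherits a function $\beta_j$. Let $\kappa_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside $\mathcal C_j$ and equals one on the concentric cube of side $(1-\epsilon)h$.

Draw $\theta_j\sim w_\epsilon$ in $\mathbb R^r$ independently. Keep $q$, and set
$$
p_N(y\mid a,z)=p(y\mid a,z)+N^{-1/2}\sum_j\kappa_j(z)\,\theta_j'\beta_j(a,y).
$$
By (S.8), for large $N$ this is a density with mean $\lambda(a)'Jz$. The distribution functions and moments change by $O(N^{-1/2})$. The Hölder norms change by $O(N^{-1/2}h^{-s})=o(1)$. So all these models belong to $\mathcal U_N$ for large $N$.

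*Step 3: the Bayes risk.* Let $\mathcal C_j^0$ be the concentric cube of side $(1-2\epsilon)h$. Let $\mathcal E_j$ be the event that no $X_u$ with $u\ne t$ lies in $\mathcal C_j$. Its probability is $1-O(Th^d)=1-o(1)$.

On $X_t\in\mathcal C_j$, substitute $X_t=z+J'\theta_j/\sqrt N$, and keep only $z\in\mathcal C_j^0$ and the event $\mathcal E_j$. The Bayes risk is at least
$$
\sum_j\int_{\mathcal C_j^0}\!\int q\Big(z+\frac{J'\theta}{\sqrt N}\Big)\,
E\Big[\varrho_B\big(\sqrt N(\bar F_t-Jz)-\theta\big)\mathbf 1_{\mathcal E_j}\,\Big|\,X_t=z+\frac{J'\theta}{\sqrt N},\ \theta_j=\theta\Big]\,w_\epsilon(d\theta)\,dz .
$$

Since $h\gg N^{-1/2}$, we have $\kappa_j(X_t)=1$ in this integral. The pairs $(A_i,Y_{it})$ are thus i.i.d. from (S.9) at parameter $\theta/\sqrt N$. On $\mathcal E_j$, the law of the other periods given the types does not involve $\theta$.

The display is therefore at least $(1-o(1))\int q(z)r_N(z)\,dz-CB\epsilon$, where $r_N(z)$ is the Bayes risk of Lemma 4 for (S.9) with $D=I_r$. By Lemma 4, (S.10), Anderson's lemma and Fatou's lemma,
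$$
\liminf\mathcal R_B\ge\int E\varrho_B\big((W(z)+2\epsilon I)^{-1/2}Z\big)q(z)\,dz-CB\epsilon ,
$$
where $C$ does not depend on $\epsilon$. Let $\epsilon\to0$ and then $B\to\infty$. ∎

## S.4 Proof of Theorem 3

By Lemma 1(iii) we may use the true $r$. Write $\langle a,b\rangle_T=\bar T^{-1}\sum_{t\in\mathcal T}a_t'b_t$, with norm $\|\cdot\|_T$. For candidate $j$ put $a_t^j=\sqrt N(\hat F_t^j-HF_t)$.

*Step 1: an oracle inequality.* The proof of Lemma 1(iii), applied to $\mathcal I_1$, gives $\check F_t=H_1F_t+\check\xi_t$, with $H_1'H_1\to_p\Sigma_\lambda$ and $E(\|\check\xi_t\|^2\mid\mathcal G)\le C/(\delta N)$. By Lemma 3,
$$
\sqrt N(\check F_t^*-HF_t)=\chi_t+b_t,\qquad\chi_t=\sqrt NHH_1^{-1}\check\xi_t,\qquad\|b\|_T=o_p(1).
$$

Given $\mathcal G$ and the data in $\mathcal I$, the candidates are fixed and the $\chi_t$ are independent and centered. Chebyshev's inequality and a union bound give
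$$
\max_j\frac{|\langle a^j,\chi\rangle_T|}{\|a^j\|_T}=O_p\Big(\sqrt{\frac{\log^5n}{\delta T}}\Big)=o_p(1).
$$
Let $a^*$ be the error of the selected candidate. Comparing criteria, for every $j$,
$$
\|a^*\|_T^2-\|a^j\|_T^2\le2\langle a^*-a^j,\chi+b\rangle_T\le o_p(1)\big(\|a^*\|_T+\|a^j\|_T\big).
$$
Thus $\|a^*\|_T\le\min_j\|a^j\|_T+o_p(1)$.

The loss is bounded, $H'H\to_p\Sigma_\lambda$, and $\bar T/T\to1$. So for any deterministic sequence of candidates $j$, the risk of $\hat F^*$ is at most $E\|a^j\|_T^2+o(1)$. By symmetry, $E\|a^j\|_T^2=E\|a_t^j\|^2$ for every $t\in\mathcal T$.

*Step 2: a good candidate.* Take $\hat F^W$ and put $R=R_W$. Alternatively, if $T/N^{d/(2s)}\to\infty$, take $\hat F^C$ with the true $d$, with $m=m_0$ and with (4), and put $R=R_I$. These values are eventually on the grid, since $h\ge\max(N^{-1/2},T^{-1/d})\ge1/n$.

Let $a_t^\circ$ be the scaled error of this estimator. By Theorem 1, integrated over $x$, $\|a_t^\circ\|^2$ converges in law to a variable with mean $R$. Fix $M$, and let $\mathcal E$ be the event $\|a_t^\circ-\sqrt N\xi_t\|>M$. The corresponding candidate satisfies
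$$
\|a_t^j\|^2\le\min\big\{\|a_t^\circ\|^2,(M+\sqrt N\|\xi_t\|)^2\big\}+N\|\xi_t\|^2\mathbf 1_{\mathcal E}.
$$
The first term is uniformly integrable by Lemma 1(iii), so the limit superior of its mean is at most $R$. The second has mean at most $C\Pr(\mathcal E)^{1-2/\alpha}$. By tightness, the limit superior of this bound tends to zero as $M\to\infty$.

The sequence in $\mathcal U_N$ was arbitrary, so the bound holds for the supremum in (5). ∎

## S.5 Proof of Theorem 4

**Part (a).** Clipping at $\log n$ changes each conditional mean by $O(\delta^{\alpha-1})$ and leaves noise bounded by $2\log n$. Lemma 1(i)–(ii) then gives $H'H\to_p\Sigma_\lambda$.

Clipping at $\tau$ gives, uniformly in $u\in\mathcal T$,
$$
\tilde F_u=HF_u+O(\tau^{1-\alpha})+\xi_u,\qquad E(\|\xi_u\|^2\mid\mathcal G)\le C\tau^{2-\alpha}/N_1\le CK^2N^{\gamma-1}.
$$
Here the $\xi_u$ are independent and centered given $\mathcal G$, and $\tau^{1-\alpha}=o(N^{-1/2})$.

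The proof of Theorem 1(b) uses moments only through $H$ and $\tilde F_u$, and (3) holds for the present tuning. The clipping bias is absorbed in the remainder of (S.7). The weights $w_u$ do not use $\mathcal I_1$, so they are independent of the $\xi_u$ given $\mathcal G$. Therefore
$$
\sqrt N\sum_uw_u\xi_u=O_p\Big(K\sqrt{N^\gamma/(Th^d)}\Big)=O_p(K\omega_N^{-1/4})=o_p(1).
$$
The rest of that proof is unchanged. The risk bound follows by bounded convergence.

**Part (b).** Fix $B$. Let $\Delta=M/\sqrt N$, where $M^2(\Sigma_\lambda)_{11}\ge4B$. Take
$$
h\asymp\rho N^{-1/(2s)},\qquad \eta=\rho N^{-1-\gamma},
$$
where $\rho\to\infty$ so slowly that $\rho\le\log N$ and $N\eta(1+Th^d)\to0$. This is possible because $\gamma>0$ and $T=o(N^{d/(2s)+\gamma})$.

*Step 1: the models.* Split $\mathcal X$ into cubes $\mathcal C_j$ of side $h$. Take bumps $\kappa_j$ as before, equal to one on the concentric cubes of side $h/2$. For bits $\theta_j\in\{0,1\}$ put
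$$
\kappa=\sum_j\theta_j\kappa_j,\qquad \phi(z)=z+\Delta\kappa(z)\,(1,0,\dots,0)'.
$$
Since $\Delta/h\to0$, $\phi$ is a diffeomorphism of each cube onto itself. Rescaling to a unit cube shows that $\|\phi^{-1}-\mathrm{id}\|_s=O(\Delta h^{-s})=o(1)$.

Draw $Z_t$ i.i.d. from $q$ and set $X_t=\phi(Z_t)$. Given $A_i=a$ and $Z_t=z$, draw $Y_{it}$ from
$$
\{1-\eta\kappa(z)\}P(\cdot\mid a,z)+\eta\kappa(z)\,Q(\cdot\mid a,z).
$$
Here $Q$ is the law on the two points $\pm C\Delta/\eta$ with mean $\lambda(a)'Jz+\lambda^{(1)}(a)\Delta/\eta$, and $\lambda^{(1)}$ is the first coordinate of $\lambda$. Such a law exists for a large constant $C$, because $\Delta/\eta\to\infty$.

*Step 2: membership in $\mathcal U_N$.* The mixture has mean $\lambda(a)'J\phi(z)$, as (1) requires. Since $(1+\gamma)(\alpha-1)=\alpha/2$, its $\alpha$th absolute moment is at most
$$
L+C\Delta^\alpha\eta^{1-\alpha}=L+O(\rho^{1-\alpha}).
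$$
The distribution function of $Q$ is affine in $z$ with bounded coefficients. The distribution function of the mixture therefore has Hölder norm at most $L+O(\eta h^{-s})$ in $z$. By the chain rule, its norm in $x=\phi(z)$ is at most $L+o(1)$.

This distribution function differs from $G$ by $O(\Delta+\eta)$. The density of $X_t$ differs from $q$ by $O(\Delta/h)$. So the model belongs to $\mathcal U_N$ for large $N$.

*Step 3: the Bayes risk.* Draw the bits independently and uniformly. Reveal all the $Z_u$, and all the bits except that of the cube $\mathcal C_j$ containing $Z_t$. The two remaining laws of the data differ in total variation by at most $N\eta\,\#\{u:Z_u\in\mathcal C_j\}$. This bound has mean $O(N\eta(1+Th^d))=o(1)$.

We have $\kappa_j(Z_t)=1$ with probability at least some $c'>0$ that does not depend on $B$. On this event the two possible values of $F_t$ differ by $\Delta$ in the first coordinate. By the choice of $M$, every estimate incurs loss $B$ under at least one of them. The Bayes risk is therefore at least $c'B/2-o(1)$. ∎
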